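# Patient Qualitative Planning in Recurrent Domains: One Assumption for All Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

A qualitative planner ranks plans by their worst outcome, after discarding the behaviors of nature that its *assumption* rules out. Friedman and Koller showed that a well-chosen assumption can lead such a planner to the plan of maximum expected utility. Their assumptions are fitted to the utilities at hand, and they left open how to design assumptions modularly, once for a whole domain. We solve this problem for finite recurrent domains with discounted rewards and a discount factor close enough to 1. These domains include ergodic Markov decision processes and repeatedly played game trees with imperfect information. We give one explicit assumption, a quota on each outcome, under which, *for every reward function*, the maximin value is exactly the maximum expected utility and every optimal stationary plan is maximin. We also prove a converse for arbitrary finite domains: for discount factors near 1, our assumption is exact on all the goals of a stationary plan whenever any assumption is. For a repeated tree with a sure alternative, the horizon it requires is optimal within a factor of 4.

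## 1 Introduction

A planner that guards against every possible mishap will rarely do anything useful. Worst-case planners are therefore given assumptions, such as "the car will start" or "at most two actions will fail," and they consider only the behaviors of the world that satisfy them. Friedman and Koller [FK94] proposed to judge an assumption by the expected utility of the plan that it leads the agent to choose. They showed that in a game tree with perfect information some assumption supports the best plan, and observed that this can fail in general.

Their assumption is computed from the utilities of one particular problem. A designer would rather supply an assumption once, together with the domain, and let the agent use it for whatever goals come along. Friedman and Koller identify three obstacles to this. First, the merit of an assumption depends on the stakes. Second, assumptions do not compose: trusting the car for a day is sensible, while trusting it for a year is not. Third, a good assumption can be spoiled by a new alternative, such as a reliable train. Their positive result on design covers a restricted class of domains, and the assumptions it produces still depend on the costs.

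We show that all three obstacles can be overcome, with no loss of expected utility, when the agent is patient and the risks he takes recur. We consider finite domains with discounted rewards, in which each step may be a game tree with imperfect information. Our assumption says, roughly:

> As long as I act in the same way in a given state, no outcome there will run far ahead of its share of my visits.

The assumption does not mention rewards, and it is imposed separately at each state. Suppose that every stationary plan keeps returning to the initial state, and that the discount factor exceeds an explicit threshold. Then, for every reward function, the best worst-case utility under this assumption equals the best expected utility, and a stationary plan is maximin exactly when it is optimal. In a Markov decision process (MDP) of this kind, an agent who replans at each step takes only optimal actions, however his planner breaks ties.

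The two restrictions cannot be dropped. For discount factors near 1, an assumption that is exact on all the goals of a stationary plan exists if and only if that plan takes no chances in a transient state. In a repeated tree with a sure alternative, an exact assumption exists if the rarest outcome has an expected discounted count of at least 4, and none exists if that count is below 1.

Assumptions that limit the frequency of bad events are well known. One appears in an example in [FK94]. They underlie fault-tolerant planning [JVB04, Dom13] and budgeted uncertainty in robust optimization [BS04] and robust MDPs [MMX12], where discounted budgets are also considered. Bandi and Bertsimas [BB12] build uncertainty sets from the limit laws of probability. The typical guarantee in this line of work is that the assumption holds with high probability. Determinization with replanning [YFG07] has no general optimality guarantee, and a good determinization for a domain is selected empirically [PZ17]. Recent work on prediction sets shows that maximin is the right rule for a quantile objective [KPRH25], and modifies the rule for expected loss [WD26]. In both cases the sets are fitted to the loss function. We know of no earlier assumption that makes maximin planning exact for all reward functions at once.

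Our proof uses two older ideas. Sorin [Sor86] and Fudenberg and Maskin [FM91] showed that, for patient players, a deterministic sequence can reproduce the discounted value of a lottery exactly. Holroyd and Propp [HP10] showed that a walk whose exits from each state are nearly balanced reproduces the statistics of a Markov chain up to bounded error, and Lemma 3.3 adapts their hitting-time argument. Neither result concerns a planner who searches for ways to exploit the balance that he has been promised. Example 2.1 shows that such a planner defeats the obvious construction, and Lemma 3.2, the main new step, shows that he cannot defeat ours.

Section 2 sets up the model. Section 3 defines the assumption and proves the main theorem, and Section 4 proves the converses. In Section 5 we turn to design issues, and show how problems that do not recur can be handled by letting the agent imagine that they do. We end with some open questions.

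## 2 The framework

As in [FK94], we view planning as a game between the agent ("he") and nature ("she"), but we let game trees follow one another indefinitely. A *domain* has $n$ states, including an initial state $s_0$. At each state $s$ the two play a finite tree, the *stage* at $s$, with arbitrary information sets. A pure strategy $a$ of the agent in this tree is a *local plan*, and a pure strategy $b$ of nature is a *local behavior*. Together they determine a leaf $z(a,b)$, which we call an *outcome*. The sets $Z_s$ of outcomes at different states are disjoint, and $Z$ is their union. Each outcome $z$ leads to a state $\mathrm{next}(z)$, which the agent observes. An MDP is the special case in which each stage consists of a move of the agent followed by a move of nature.

Nature's moves have positive probabilities, which induce a distribution on her local behaviors. Let $Z(a)$ be the set of outcomes possible under $a$. Let $B_z$ be the set of local behaviors that make nature's moves on the path to $z$, and put $p_z=\Pr(B_z)$. The property of trees that we need is this:

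$$\text{for } z\in Z(a),\qquad z(a,b)=z \iff b\in B_z. \tag{1}$$

In particular, the sets $B_z$ with $z\in Z(a)$ partition the local behaviors, and $\sum_{z\in Z(a)}p_z=1$. We write $q=\min_z p_z$.

A *history* is a finite sequence of outcomes that can occur from $s_0$. A *plan* $\sigma$ assigns a local plan to each history, and a *behavior* $\beta$ assigns a local behavior to each history. A plan is *stationary* if its choice depends only on the current state. (An agent who observes past states but not past outcomes has fewer plans. Our theorems hold for him too, with the same proofs.) A plan and a behavior determine a *run* $z_0,z_1,\ldots$ through states $s_0,s_1,\ldots$.

The domain has a discount factor $\gamma\in(0,1)$, and we call $H=1/(1-\gamma)$ the *horizon*. A *goal* is an arbitrary reward function $r:Z\to\mathbb R$. It gives the run the utility $U(\sigma,\beta)=\sum_t\gamma^t r(z_t)$.

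In reality, nature draws her local behaviors independently at each stage. Let $EU(\sigma)$ be the resulting expected utility, and let $V^*(s)$ be its maximum when play starts at $s$. A plan is *optimal* if $EU(\sigma)=V^*(s_0)$. For $z\in Z_s$ and a local plan $a$ at $s$, define

$$u(z)=r(z)+\gamma V^*(\mathrm{next}(z))-V^*(s),\qquad g(a)=-\sum_{z\in Z(a)}p_z\,u(z).$$

Bellman's equation [Put94] says that $g(a)\ge0$ for all $a$, with equality for some $a$ at each state. By telescoping, every run satisfies

$$U=V^*(s_0)+\sum_t\gamma^t u(z_t). \tag{2}$$

Hence any plan that uses only local plans with $g=0$ is optimal, and some stationary plan is optimal.

If every path in the stage at $s_0$ crosses a given information set of the agent, we call his choice there the *opening move*. In an MDP this is the first action. Its *regret* is the least $g(a)$ over the local plans that make it. The regret is zero exactly when some optimal plan opens with that move.

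The agent himself does not compute expectations. He holds an *assumption* $\mathcal A$, which is a nonempty set of behaviors, and evaluates a plan by its *perceived utility*

$$PU(\sigma|\mathcal A)=\inf_{\beta\in\mathcal A}U(\sigma,\beta).$$

The assumption *supports* the plans that maximize perceived utility. It is *exact* for a goal if $\sup_\sigma PU(\sigma|\mathcal A)=V^*(s_0)$.

One might expect that an agent who assumes the law of averages will value everything correctly. The following example shows that he does not.

**Example 2.1:** Each morning a commuter takes the train, his bicycle or his motorcycle, without knowing the state of the road. On day $t$ the road is dry ($x_t=1$) or icy ($x_t=-1$), with equal probability. The train yields 0, the bicycle $x_t-\epsilon$, and the motorcycle $2x_t-\epsilon$, where $0<\epsilon<1/H$. The optimal plan is always to take the train.

Let the agent assume that $\sum_t\gamma^tx_t=0$. Such sequences exist when $\gamma\ge1/2$, and under this assumption every stationary plan is perceived to have exactly its expected utility. Now consider the following plan. Ride the bicycle on day 0. If the road is dry, take the train from then on, and otherwise take the motorcycle from then on. In the first case the plan yields $1-\epsilon$. In the second case the assumption promises that $\sum_{t\ge1}\gamma^tx_t=1$, so the plan yields $-1+2-\epsilon H$. The agent sees a guaranteed profit, and the optimal plan is not supported. ∎

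A good assumption must therefore withstand an agent who quits when he is ahead and raises the stakes when he is behind. It must do so without knowing which outcomes he likes.

## 3 One assumption for all goals

Our assumption keeps discounted counts of outcomes and of visits. Given a history $z_0,\ldots,z_{t-1}$, let

$$N_t(z)=\sum_{i<t:\ z_i=z}\gamma^i,\qquad W_t(s)=\sum_{i<t:\ s_i=s}\gamma^i .$$

For $\lambda>0$, let

$$F_t(s,\lambda)=\max\{\,W_i(s)+\lambda\gamma^i \;:\; i\le t,\ s_i=s\,\},$$

with the value 0 if $s$ has not been visited. This is the count of visits together with an advance of $\lambda$ further visits, where an advance once granted is never withdrawn.

Fix an *allowance* $c\ge4/q$. An outcome $z$ of the current state $s=s_t$ is *exhausted* if one more occurrence would exceed its quota, that is, if

$$N_t(z)+\gamma^t>p_z\,F_t(s,c).$$

The history is *steady at $s$* if the outcomes that have occurred at $s$ all belong to $Z(a)$ for a single local plan $a$. In other words, the agent has not been seen to change his mind there.

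The *quota assumption* $\mathcal A_c$ consists of the behaviors $\beta$ with the following property:

> If a history $h$ is steady at its current state and $z$ is exhausted, then $\beta(h)\notin B_z$.

At all other histories nature is unrestricted.

Nature always has a permitted choice. To see this, let $a$ witness steadiness. The counts $N_t(z)$ for $z\in Z(a)$ sum to $W_t(s)$, so some $z\in Z(a)$ has $N_t(z)\le p_zW_t(s)$. Since $cq\ge1$, this $z$ is not exhausted, and neither is any outcome that has never occurred. Every exhausted outcome thus lies in $Z(a)\setminus\{z\}$, and by (1) every $b\in B_z$ is permitted. So $\mathcal A_c$ is a product of nonempty sets, one for each history.

A stationary plan $\pi$ induces a Markov chain on the states. We say that $\pi$ takes a *one-off gamble* if some transient state $s$ reachable from $s_0$ has $|Z(\pi(s))|\ge2$. A plan that takes no one-off gamble moves deterministically into a single recurrent class $R$. For such a plan, let $T(\pi)$ be the largest expected number of stages needed to get from one state of $R$ to another, return times included.

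**Theorem 3.1:** *Let $c\ge4/q$. Let $\pi$ be a stationary plan that takes no one-off gamble, and suppose that $H\ge12\,n\,c\,T(\pi)$. (If $n=1$, it suffices that $H\ge c$.) Then, for every goal for which $\pi$ is optimal:*

*(a) $\mathcal A_c$ is exact and supports $\pi$;*

*(b) if the stage at $s_0$ has an opening move, then every plan supported by $\mathcal A_c$ opens with a move of zero regret.*

The proof has two halves. The first says that no plan looks better than the true optimum. It needs neither recurrence nor patience. The idea is that nature delivers bad outcomes a little ahead of schedule. The losses she inflicts form a reserve proportional to the agent's stakes. If he changes his local plan, the reserve pays for one outcome that exposes the change, and after that she is free.

**Lemma 3.2:** *Let $c\ge4/q$. For every domain, discount factor, goal and plan $\sigma$, we have $PU(\sigma|\mathcal A_c)\le V^*(s_0)$. If $\sigma$ has an opening move of regret $\rho$, then $PU(\sigma|\mathcal A_c)\le V^*(s_0)-\rho/2$.*

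**Proof:** We construct a run of $\sigma$. Suppose that at time $t$ the state is $s$ and $\sigma$ selects the local plan $a_t$. Let $Y$ be the set of outcomes that have occurred at $s$. For $\ell=1,2,3,4$, abbreviate $F_t(s,\ell/q)$ to $F^\ell_t$. These numbers are nondecreasing in $t$ and in $\ell$. Since $\gamma^i\ge\gamma^t$ for $i\le t$, they also satisfy

$$F_t^{\ell+1}\ge F_t^\ell+\gamma^t/q. \tag{3}$$

Nature chooses $z_t\in Z(a_t)$ by the first rule that applies.

* **R0.** If the history is not steady at $s$, choose an outcome with $u(z)\le0$.
* **R1.** If some $z\in Z(a_t)$ has $u(z)<0$ and $N_t(z)<p_zF^2_t$, choose such an outcome with the least $u(z)$.
* **R2.** If $Y\subseteq Z(a_t)$, choose an outcome with $N_t(z)\le p_zW_t(s)$.
* **R3.** Otherwise take $y\in Y\setminus Z(a_t)$ and $b\in B_y$, and choose $z(a_t,b)$.

The choice in R0 exists because $g(a_t)\ge0$. The choice in R2 exists because the counts on $Z(a_t)$ sum to $W_t(s)$. The outcome $z$ chosen by R3 differs from $y$, and $b\in B_z\cap B_y$. By (1), no local plan has both $y$ and $z$ among its outcomes. After R3, therefore, the history is never again steady at $s$, and only R0 is used there.

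*The run is permitted.* Recall that $\gamma^t\le p_z\gamma^t/q$. Just after a choice by R2 we have $N_{t+1}(z_t)\le p_{z_t}F^1_t$. Just after a choice by R1 we have $N_{t+1}(z_t)\le p_{z_t}F^3_t$, by (3). So at every visit $t$ at which the history is still steady at $s$, all $z\in Z_s$ satisfy $N_t(z)\le p_zF^3_t$. Using (3) again,

$$N_t(z)+\gamma^t\le p_zF^4_t\le p_zF_t(s,c).$$

No outcome is exhausted, and the assumption restricts nature nowhere along this run. We choose local behaviors that produce the run, and arbitrary permitted ones at all other histories. This gives a behavior $\beta\in\mathcal A_c$.

*At each state, the losses cover the gains.* Write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$. The *stake* of a local plan is $\nu(a)=\sum_{z\in Z(a)}p_zu^-(z)$, so that

$$\sum_{z\in Z(a)}p_zu^+(z)=\nu(a)-g(a). \tag{4}$$

Fix a state $s$ and an integer $m\ge1$. Let $C$ and $G$ be the sums of $\gamma^tu^-(z_t)$ and of $\gamma^tu^+(z_t)$, respectively, over the visits $t<m$ to $s$. Only R2 and R3 contribute to $G$. If either is used at a visit $t<m$, then R1 did not apply. Every $z\in Z(a_t)$ with $u(z)<0$ then has $N_t(z)\ge p_zF^2_t$, and so

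$$C\ge F^2_t\,\nu(a_t). \tag{5}$$

Suppose that R2 is used at $s$ before time $m$, and let $j$ be the last such time. Every outcome chosen at $s$ up to and including time $j$ lies in $Z(a_j)$. Those with $u>0$ were chosen only by R2, and so have $N_{j+1}(z)\le p_zF^1_j$. By (4) and (5), the total contribution of R2 to $G$ is at most

$$F_j^1\big(\nu(a_j)-g(a_j)\big)\le C\,\frac{F^1_j}{F^2_j}-F^1_j\,g(a_j). \tag{6}$$

Rule R3 is used at most once at $s$. If this happens at a time $k<m$, then $u^+(z_k)\le\nu(a_k)/q$ by (4). By (5), its contribution to $G$ is at most

$$C\,\frac{\gamma^k/q}{F^2_k}. \tag{7}$$

If both $j$ and $k$ exist, then $j<k$, and (3) gives

$$\frac{\gamma^k/q}{F_k^2}\le\frac{\gamma^j/q}{F_j^2}\le1-\frac{F^1_j}{F^2_j}.$$

If $j$ does not exist, then (7) and $F^2_k\ge2\gamma^k/q$ give $G\le C/2$. Whether or not R3 is used, we conclude that

$$G-C\le\begin{cases}-F^1_j\,g(a_j)&\text{if R2 is used,}\\ -C/2&\text{otherwise.}\end{cases} \tag{8}$$

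In both cases $G-C\le0$. Summing over the states and letting $m\to\infty$, we get $U(\sigma,\beta)\le V^*(s_0)$ from (2).

*The opening move.* Suppose that $\rho>0$, and consider (8) at $s_0$. Since $g(a_0)\ge\rho$ and all counts start at zero, R1 chooses $z_0$ with $u(z_0)\le-\rho$. Hence $C\ge\rho$. If R2 is used, then $z_0\in Z(a_j)$, so $a_j$ makes the same opening move as $a_0$, and $g(a_j)\ge\rho$. Moreover $F^1_j\ge F^1_0\ge1$. In both cases $G-C\le-\rho/2$ at $s_0$, for every $m$. The second claim follows from (2). ∎

The second half says that a plan whose risks recur is valued exactly. The advance granted at a state is repaid if the agent returns there often enough. But nature chooses the transitions, and she may use her outstanding advances to keep him away. We show by induction on time that they are always too small for this.

**Lemma 3.3:** *Under the hypotheses on $c$, $\pi$ and $H$ in Theorem 3.1, we have $U(\pi,\beta)=EU(\pi)$ for every $\beta\in\mathcal A_c$ and every goal.*

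**Proof:** Fix $\beta\in\mathcal A_c$. The run of $\pi$ and $\beta$ is always steady, so no exhausted outcome occurs in it. Therefore $N_t(z)\le p_zF_t(s,c)$ for all $t$ and all $z\in Z(\pi(s))$. We will show that

$$N_\infty(z)=p_zW_\infty(s)\qquad\text{for all } s \text{ and all } z\in Z(\pi(s)). \tag{9}$$

If $n=1$ and $c\le H$, then $F_t(s,c)\le H$, so $N_\infty(z)\le p_zH$. Both sides sum to $H$, which proves (9).

In general, (9) is trivial at unvisited states and at states where $\pi$ has a single outcome. It remains to treat the recurrent class $R$, which the run enters at some time $t_0$. Write $T=T(\pi)$. For $s\in R$ and $z\in Z(\pi(s))$, put

$$e_t(z)=N_t(z)-p_zW_t(s),\qquad \Delta_t(s)=F_t(s,c)-W_t(s).$$

The numbers $e_t(z)$ at $s$ sum to zero and satisfy $e_t(z)\le p_z\Delta_t(s)$. So their positive parts sum to at most $\Delta_t(s)$, and so do their negative parts.

Let $L$ be the least integer with $\gamma^L\le1/2$. Since $H\ge3$, we have $\gamma^L\ge1/3$. We claim that

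$$W_{t+L}(y)-W_t(y)\ge c\gamma^t\qquad\text{for all } t\ge t_0 \text{ and } y\in R. \tag{10}$$

Assume (10) for all starting times $i$ with $t_0\le i<t$. Then every visit $i<t$ to a state $s\in R$ has $W_i(s)+c\gamma^i\le W_{i+L}(s)$. Only visits after time $t-L$ can therefore make $\Delta_t(s)$ positive, and only visits from time $t$ on can make $\Delta_{t+L}(s)$ positive. Hence

$$\Delta_t(s)\le c\gamma^{t-L}\le3c\gamma^t,\qquad \Delta_{t+L}(s)\le c\gamma^t. \tag{11}$$

Fix $y\in R$. Let $\varphi(s)\in[0,T]$ be the expected time to reach $y$ from $s\in R$, with $\varphi(y)=0$, and let $\bar\varphi(s)=\sum_{z\in Z(\pi(s))}p_z\varphi(\mathrm{next}(z))$. The quantity $1+\bar\varphi(s)-\varphi(s)$ is zero for $s\ne y$. For $s=y$ it is the expected return time, which is at most $T$. With all sums taken over $t\le i<t+L$, it follows that

$$T\big(W_{t+L}(y)-W_t(y)\big)\ \ge\ \sum\gamma^i+\sum\gamma^i\big(\varphi(s_{i+1})-\varphi(s_i)\big)-\sum\gamma^i\big(\varphi(s_{i+1})-\bar\varphi(s_i)\big).$$

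The first sum is at least $\gamma^tH/2$. In the second, after collecting terms, only $\varphi(s_t)$ has a negative coefficient, so this sum is at least $-\gamma^tT$. The third sum equals

$$\sum_{s\in R}\ \sum_{z\in Z(\pi(s))}\big(e_{t+L}(z)-e_t(z)\big)\,\varphi(\mathrm{next}(z)).$$

This is at most $T\sum_{s\in R}\big(\Delta_{t+L}(s)+\Delta_t(s)\big)$, which is at most $4ncT\gamma^t$ by (11). Since $H\ge12ncT$, we obtain

$$W_{t+L}(y)-W_t(y)\ge\gamma^t(6nc-1-4nc)\ge c\gamma^t .$$

This completes the induction. Now (11) holds for all $t\ge t_0$, so $e_t(z)\to0$, and (9) follows.

Finally, define $u^\pi$ in the same way as $u$, with the value function of $\pi$ in place of $V^*$. Then $\sum_{z\in Z(\pi(s))}p_zu^\pi(z)=0$ at every state. Telescoping as in (2) and applying (9), we get $U(\pi,\beta)-EU(\pi)=\sum_zN_\infty(z)u^\pi(z)=0$. ∎

**Proof of Theorem 3.1:** By Lemma 3.3, $PU(\pi|\mathcal A_c)=V^*(s_0)$. By Lemma 3.2, no plan has a higher perceived utility, and a plan whose opening move has positive regret has a strictly lower one. ∎

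Call a domain *recurrent* if $s_0$ is recurrent under every stationary plan. Ergodic MDPs are recurrent, and so is any single tree played repeatedly. In such a domain the theorem applies to all goals at once.

A supported plan that is not stationary may still waste utility on its lucky branches, since maximin is indifferent to them. The agent can avoid this by choosing a stationary plan or, in an MDP, by replanning.

**Corollary 3.4:** *Consider a recurrent domain, and let $T=\max_\pi T(\pi)$. Suppose that $H\ge48nT/q$, and choose any $c$ with $4/q\le c\le H/(12nT)$. (If $n=1$, it suffices that $4/q\le c\le H$.) Then, for every goal:*

*(a) $\mathcal A_c$ is exact, and it supports a stationary plan if and only if that plan is optimal;*

*(b) if the domain is an MDP, the following agent is optimal: at each step he adopts $\mathcal A_c$ afresh, with the current state as the initial state, and performs the first action of any plan that it supports.*

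**Proof:** Part (a) follows from the two lemmas. For (b), suppose that the agent has reached $s$ using only actions with $g=0$. Then $s$ can be reached from $s_0$ by such actions along a path with no repeated states. Extend the actions on this path to a stationary plan $\pi$ that has $g=0$ everywhere. This plan is optimal from every state, and $s$ lies in the recurrent class of $s_0$ under it. By Theorem 3.1(b), applied from $s$, the next action also has $g=0$. ∎

## 4 The limits of assumptions

Could a different assumption handle one-off gambles, or work with a much shorter horizon? We first show that the strong conclusion of Lemma 3.3 is forced on every exact assumption. For a stationary plan $\pi$, say that an assumption is *exact for $\pi$* if it is exact for every goal for which $\pi$ is optimal. Let $\bar N(z)$ be the expected value of $N_\infty(z)$ under $\pi$.

**Lemma 4.1:** *If $\mathcal A$ is exact for $\pi$, then for every $\beta\in\mathcal A$ the run of $\pi$ and $\beta$ has $N_\infty(z)=\bar N(z)$ for all $z$.*

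**Proof:** Let $Z_\pi=\bigcup_sZ(\pi(s))$. Outside $Z_\pi$ both counts vanish, so fix $z\in Z_\pi$. Let $v$ be the indicator of $z$ or its negative, and write $U_v$ and $EU_v$ for utilities under the goal $v$. Let $r_M$ agree with $v$ on $Z_\pi$ and equal $-M$ elsewhere, where $M\ge2H/q$.

A local plan $a$ at $s$ with $Z(a)\ne Z(\pi(s))$ has an outcome outside $Z_\pi$, because both sets have total probability 1. Under $r_M$, using $a$ once and then following $\pi$ is therefore worth at most $H-qM\le-H$, while $\pi$ is worth at least $-H$. So $\pi$ satisfies Bellman's equation and is optimal. By exactness, some plan $\sigma_M$ has perceived utility at least $EU_v(\pi)-1/M$ under $r_M$.

Fix $\beta\in\mathcal A$, and let $\tau\le\infty$ be the first time at which the run of $\sigma_M$ and $\beta$ has an outcome outside $Z_\pi$. The utility of this run is at least $-H-1$ and at most $H-M\gamma^\tau$, so $\gamma^\tau\le(2H+1)/M$. By (1), the run coincides before time $\tau$ with that of $\pi$ and $\beta$. Since $r_M\le v$, we get

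$$EU_v(\pi)-1/M\le U_v(\sigma_M,\beta)\le U_v(\pi,\beta)+2H\gamma^\tau .$$

Letting $M\to\infty$ gives $EU_v(\pi)\le U_v(\pi,\beta)$. The two choices of sign for $v$ give the lemma. ∎

A single run cannot reproduce the statistics of a gamble that it leaves behind. This leads to a complete characterization for patient agents.

**Theorem 4.2:** *Let $\pi$ be a stationary plan in any finite domain. For all $\gamma$ sufficiently close to 1, the following are equivalent:*

*(i) some assumption, possibly depending on $\pi$ and $\gamma$, is exact for $\pi$;*

*(ii) $\pi$ takes no one-off gamble;*

*(iii) the quota assumption $\mathcal A_{4/q}$ is exact for $\pi$.*

**Proof:** Theorem 3.1 shows that (ii) implies (iii), and (iii) clearly implies (i). Suppose that (i) holds and that $\pi$ takes a one-off gamble at $s$. By Lemma 4.1, some run of $\pi$ has $N_\infty=\bar N$. This run contains every outcome that can occur under $\pi$. It therefore reaches a recurrent class, after some number $m$ of stages.

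Let $\tau$ be the random number of stages that the Markov chain of $\pi$ spends in transient states. Its mean is finite, and its law does not depend on $\gamma$. Summing $N_\infty=\bar N$ over the outcomes of transient states gives

$$\gamma^m=\mathbb E[\gamma^\tau].$$

If $\tau$ is constant, no reachable transient state lies on a cycle. The run then visits $s$ only once and misses one of its outcomes, a contradiction. If $\tau$ is not constant, Jensen's inequality shows that $\log\mathbb E[\gamma^\tau]/\log\gamma$ is strictly less than $\mathbb E[\tau]$. This ratio tends to $\mathbb E[\tau]$ as $\gamma\to1$. For all $\gamma$ close enough to 1 it is thus not an integer, and cannot equal $m$. ∎

Exactness of the value may seem a stronger demand than support of an optimal plan, but it is needed as soon as the agent has a safe alternative. Suppose that he first chooses between entering the domain and accepting a sure payoff. If the perceived value of the domain differs from its true value, set the sure payoff strictly between the two. No optimal plan is then supported.

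We next consider the horizon. A *sure alternative* is a local plan with a single outcome, like the train in Example 2.1.

**Theorem 4.3:** *Consider any one-state domain that has a sure alternative. An assumption that is exact for all goals exists if $H\ge4/q$, and does not exist if $H<1/q$. Moreover, any such assumption leaves every outcome possible at the first stage.*

**Proof:** Existence is Corollary 3.4. Conversely, let $\mathcal A$ be exact for all goals, and let $z^*$ be the outcome of the sure alternative. Take any outcome $z$ with $p_z<1$, and a local plan $a$ with $z\in Z(a)$. Then $z^*\notin Z(a)$. Give reward $-1$ to $z$, reward 0 to the rest of $Z(a)$, reward $-p_z$ to $z^*$, and reward $-1/q$ to all other outcomes. The best expected reward per stage is $-p_z$, so $V^*=-p_zH$.

Consider the plan that uses $a$ once and the sure alternative thereafter. If no behavior in $\mathcal A$ produced $z$ at the first stage, this plan would have perceived utility $-p_z(H-1)>V^*$. Hence some $\beta\in\mathcal A$ does produce it. Lemma 4.1, applied to the stationary plan that always uses $a$, gives $p_zH=N_\infty(z)\ge1$. Outcomes with $p_z=1$ are trivially possible and satisfy the same inequality, so $H\ge1/q$. ∎

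In these domains, then, no assumption that simply deletes unlikely outcomes can be exact for all goals. A rare outcome must be kept, and only its frequency may be limited.

## 5 Design issues

We can now return to the three obstacles of [FK94]. The quota assumption does not depend on the stakes, since it is defined without rewards. It composes, since the restriction at a state is determined by $\gamma$, $c$, the tree at that state and the record of visits to it. It also tolerates new alternatives: if the designer adds an action whose outcomes have probability at least $4/c$, he only adds a quota for each new outcome. The one global requirement is the hypothesis of Theorem 3.1, and for a given goal it need hold for only one optimal stationary plan.

A designer may also want the assumption to be *credible*, in the sense that events are unlikely to refute it soon. In robust optimization, credibility is usually paid for with pessimism. Here it is not, because Corollary 3.4 allows $c$ to be proportional to $H$.

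**Proposition 5.1:** *Let $c\ge4/q$. Under any plan, the probability that some outcome is exhausted at or before time $t$ is at most $|Z|\exp(-q^2c^2\gamma^{2t}/H)$.*

**Proof:** For $z\in Z_s$, the process $N_i(z)-p_zW_i(s)$ is a supermartingale starting at zero. Its increment at time $i$ lies in a fixed interval of length $\gamma^i$, and $\sum_i\gamma^{2i}\le H$. By the maximal form of Hoeffding's inequality [Hoe63], the probability that it ever exceeds $\lambda>0$ is at most $\exp(-2\lambda^2/H)$. If $z$ is exhausted at a time $i\le t$, the process exceeds $(qc-1)\gamma^i\ge\frac34qc\gamma^t$. A union bound over $z$ completes the proof. ∎

In a fixed recurrent domain, take $c=H/(12nT)$. For large $H$, the assumption is then exact for all goals, and the probability that it is refuted during the first $H$ stages is exponentially small in $H$.

What can the designer do about problems that do not recur? Theorem 4.2 shows that restricting nature's behaviors is not enough in general. He can, however, also change the agent's model, and let the agent imagine that his present situation will come again. This too can be done without knowing the goal.

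For an MDP with discount factor $\delta$, and a state $s$, we define a *restart domain* with initial state $s$ and a larger discount factor $\gamma$. Each outcome $z$ is split into two, both with reward $r(z)$. The first has probability $p_z\delta/\gamma$ and leads to $\mathrm{next}(z)$. The second has probability $p_z(1-\delta/\gamma)$ and leads to $s$.

For a finite tree in which the agent has perfect recall, and one of his information sets $I$, the restart domain has a single state. In its stage, nature selects a node of $I$ with its conditional probability, and play continues as in the original tree. (We split nature's information sets into single nodes, which changes no probabilities.) The rewards are the utilities of the leaves.

**Theorem 5.2:** *Consider either a finite MDP with any discount factor $\delta\in(0,1)$, or a finite tree, played once, in which the agent has perfect recall. There are $\gamma$ and $c$, independent of the goal, for which the following agent maximizes expected utility for every goal. At each decision he forms the restart domain of his current state or information set, and makes the opening move of any plan that $\mathcal A_c$ supports there.*

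**Proof:** For an MDP, put $q'=q\min\{\delta,(1-\delta)/2\}$, $c=4/q'$ and $H=48n^2/(q')^{n+1}$. Then $\gamma\ge(1+\delta)/2$, so all outcomes of the restart domain have probability at least $q'$. The restart domain is recurrent. Within a recurrent class, any target is hit in the next $n$ stages with probability at least $(q')^n$, so $T(\pi)\le n/(q')^n$ for every $\pi$. By Theorem 3.1(b), the agent's action is optimal in the restart domain.

Let $V^*$ be the value function of the original MDP, and let $K=(\gamma-\delta)V^*(s)/(1-\gamma)$. With continuation values $V^*+K$, an action $a$ in the restart domain is worth

$$\sum_{z\in Z(a)}p_z\big(r(z)+\delta V^*(\mathrm{next}(z))\big)+(\gamma-\delta)V^*(s)+\gamma K .$$

This is its value in the original MDP plus $K$. So $V^*+K$ solves Bellman's equation for the restart domain, and the two problems have the same optimal actions.

For a tree, take $H=c=4/q$. Conditioning on $I$ can only raise the probabilities of the leaves below it, so Theorem 3.1(b) applies. The agent's move at $I$ therefore begins a plan that maximizes expected utility conditional on $I$. By perfect recall, the information sets that he can reach next head disjoint subproblems, whose conditional probabilities do not depend on his plan. Backward induction on information sets now shows that making such a move at every decision is optimal. ∎

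Finally, the planner need not search an infinite tree. Suppose that it maximizes the worst-case utility of the first $m$ stages only. Its plan, extended arbitrarily, is within $2\gamma^mH\|r\|_\infty$ of the maximin value. Whenever Theorem 3.1 applies, Lemma 3.2 then bounds the regret of its opening move by $4\gamma^mH\|r\|_\infty$. For each goal, the move is thus exactly optimal once $m$ is large enough.

## 6 Conclusions

We have shown that a sufficiently patient worst-case planner in a finite recurrent domain needs only one assumption to match a decision-theoretic planner on every goal. The assumption is modular, it allows imperfect information within a stage, and it can be chosen to hold with high probability over the effective horizon. For discount factors near 1, it is exact for a stationary plan whenever any assumption is.

These results concern the quality of decisions, and we claim no computational saving. The assumption uses real-valued counters, and the required horizon grows with the hitting times, which can be exponential in the number of states. The designer must also know the probabilities. By Lemma 4.1 this is unavoidable, since the probabilities of the outcomes that a plan can reach can be read off from any assumption that is exact for it.

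Several questions remain. We do not know whether the factor $n$ in Theorem 3.1 is necessary. Our agent observes the state between stages, and we have not treated domains in which the state stays hidden forever. Perhaps the most useful extension would be to factored domains, where one would like to keep a quota for each effect of an operator, and not for each outcome of each state.
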